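\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\avg}{\operatorname{avg}}
\begin{document}
\title{Tight Regret Bounds for Online Sparse Linear Regression beyond the Square Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Regret Bounds for OSLR beyond the Square Loss}
\institute{}
\maketitle

\begin{abstract}
In online sparse linear regression (OSLR), a learner reads $b$ of $d$ attributes, predicts, reads $b_0$ more, and competes with $b$-sparse linear predictors. Among the known $\tilde O(\sqrt T)$ regret bounds, the one that extends beyond the square loss pays for all $\binom db$ supports. We ask which losses make this price necessary. For every fixed $b$, we determine the minimax regret up to logarithmic factors for analytic losses and power losses. For unit-norm instances, a non-polynomial loss $|\hat y-y|^s$ and a long horizon, it is $\sqrt{T(1+d^{b-s}/(b+b_0)^b)}$. For the logistic loss and polylogarithmic $b_0$, it is $\sqrt T+\sum_{j=1}^b\min\{d^j,T^{j/(2j-1)}\}$ at every horizon. The lower bounds allow nonlinear predictions and adaptively chosen attributes.
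\end{abstract}

\section{Introduction}

When attributes are expensive to measure, an online learner has to decide which of them to look at. Online sparse linear regression (OSLR) \cite{Kale2014,Foster2016} models this decision. We use the version of Cao et al.\ \cite{Cao2026}, called $(d,b,b_0)$-OSLR. In round $t$ the learner reads $b$ attributes of $\x_t\in\mathbb{R}^d$ and predicts $\hat y_t$. It then receives the label $y_t$ and may read $b_0$ further attributes. For a loss $\ell$, its regret is
\begin{equation*}
\begin{split}
\Reg(\w)&=\sum_{t=1}^T\ell(\hat y_t,y_t)-\sum_{t=1}^T\ell(\w^\top\x_t,y_t),\\
\w\in\mathcal{W}_b&=\{\w\in\mathbb{R}^d:\|\w\|_0\le b,\ \|\w\|_2\le1\}.
\end{split}
\end{equation*}

Earlier work concentrated on the square loss. Let $N=\binom db$. Foster et al.\ \cite{Foster2016} showed that the problem is computationally hard, and obtained regret $O(\frac{d^2}{b_0^2}\sqrt{T\ln N})$ for $b_0\ge2$. Cao et al.\ \cite{Cao2026} improved this to $O(\frac d{b_0}\sqrt{T\ln N})$ and obtained $O(\sqrt{NT}\ln T)$ for $b_0\le1$. They also gave an $\Omega(\sqrt{dT/(b(b+b_0))})$ lower bound, proved on instances in $\{\pm1\}^d$ for predictions that are linear in the observed attributes.

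The two algorithms of \cite{Cao2026} differ in more than $b_0$. The one that pays $\ln N$ estimates $\x_t\x_t^\top$, so it needs a quadratic loss. The analysis of the one that pays $N$ uses only convexity and boundedness, so it also applies to logistic, absolute and quantile losses. This raises a question: \emph{for which losses is the price $N$ necessary, and which property of the loss sets it?}

Related models suggest that every non-polynomial loss should pay in full. For online probing, Zolghadr et al.\ \cite{Zolghadr2013} obtained bounds exponential in $d$ for Lipschitz losses and polynomial in $d$ for the square loss. Han et al.\ \cite{Han2021} studied combinatorial bandits in which $b$ of $d$ values in $[0,1]$ are summed and passed through a smooth link. There the minimax regret is $\Theta(\sqrt{d^bT})$ unless the link is a polynomial of degree below $b$. We show that for unit-norm instances, the usual normalization of OSLR, the answer is different.

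\subsection{Main Results}

We treat $b$ and the loss as fixed, and write $n=b+b_0$. Table~\ref{tab:main} lists the results for $\|\x_t\|_2\le1$. Each entry is both a lower and an upper bound.

\begin{itemize}
\item For a non-polynomial power loss of order $s\ge1$ and a long horizon, the minimax regret is $\tilde\Theta(\sqrt{T(1+d^{b-s}/n^b)})$. Each derivative of the loss thus removes one factor $d$ from $N\asymp d^b$. For $s<b$, the rate $\sqrt T$ is reached at about $d^{1-s/b}$ additional attributes.
\item For the logistic loss and polylogarithmic $b_0$, the regret is a staircase in $T$. It grows like $T,T^{2/3},T^{3/5},\ldots,T^{b/(2b-1)}$, with plateaus at $d,d^2,\ldots,d^b$, and finally like $\sqrt T$. So $N$ is unavoidable, but only as an additive term.
\item If only $\|\x_t\|_\infty\le1$ is assumed and $b_0$ is polylogarithmic, then $\min\{T,\sqrt{NT}\}$ is optimal up to logarithmic factors for all non-polynomial losses that we consider.
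\end{itemize}

\begin{table}[!t]
\caption{Minimax regret for $\|\x_t\|_2\le1$ and fixed $b$, up to logarithmic factors. The analysis in \cite{Cao2026} gives the upper bound $\tilde O(\sqrt{d^bT})$ in every cell.}
\label{tab:main}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l|l}
\hline
Loss & All $T$, $b_0\le\ln^{O(1)}d$ & $T\ge d^{2b}$, all $b_0$\\
\hline
absolute, quantile & $\min\{d,T\}+\min\{T^{1-\frac1{2b}},\sqrt{d^{b-1}T}\}$ & $\sqrt{T(1+d^{b-1}/n^b)}$\\
power of order $s$ & $\Psi$ in \eqref{eq:Psi} & $\sqrt{T(1+d^{b-s}/n^b)}$\\
logistic, exponential & $\sqrt T+\sum_{j=1}^b\min\{d^j,T^{\frac j{2j-1}}\}$ & $\sqrt T$\\
\hline
\end{tabular}
\end{table}

\subsection{Technical Challenges}

We expand the loss of a sparse predictor into interactions, one for each subset of its support. Smoothness controls their size.

The lower bound plants an interaction that is invisible unless $j$ particular attributes are read together. Han et al.\ \cite{Han2021} hide a subset in a similar way under bandit feedback. Our learner sees the attributes themselves, and a nonlinear function of them might beat every linear competitor. We therefore construct an exchangeable background on which a linear predictor is exactly Bayes optimal for every set of $b$ attributes.

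For the upper bound we start from the entropy plus log-barrier regularizer of Bubeck et al.\ \cite{Bubeck2018}. A barrier for each interaction would cost about $d^b$. Only negative losses need a barrier (compare \cite{Kwon2016}), and we create it only after all sub-interactions have been seen often. This is an online form of Apriori candidate generation \cite{Agrawal1994}, whose candidates were counted by shadow inequalities in \cite{Geerts2005}. Here the Loomis--Whitney inequality \cite{Loomis1949} produces the exponents $j/(2j-1)$. An interaction that has no barrier yet is covered by a bonus modeled on implicit exploration \cite{Kocak2014}.

\section{Problem Setting}

The examples are fixed in advance, $T\ge2$, and $n\le d$. The instances satisfy $\|\x_t\|_\infty\le1$ and $\|\x_t\|_2\le X$, where $1\le X\le\sqrt d$. Thus $X=1$ is the unit ball and $X=\sqrt d$ is the cube. The learner may randomize, choose each attribute from everything seen so far, and predict any real number. The minimax regret is
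$$
\cR=\cR(X)=\inf_{\text{learner}}\ \sup_{(\x_t,y_t)_{t\in[T]}}\ \max_{\w\in\mathcal{W}_b}\E[\Reg(\w)].
$$
The loss $\ell(u,y)\ge0$ is known, convex in $u$, and of one of two kinds. Each kind has two parameters $J$ and $s$.
\begin{itemize}
\item \emph{Analytic losses.} Each $\ell(\cdot,y)$ is real analytic on $\mathbb{R}$, and its derivatives of order $0,\ldots,b$ are bounded on $[-b,b]$ uniformly in $y$. There are labels $y_\pm$ with $\ell'(0,y_+)<0<\ell'(0,y_-)$. We set $s=J=\min\{b,\sup_y\deg\ell(\cdot,y)\}$, where a non-polynomial has infinite degree. The logistic, exponential and log-cosh losses have $J=b$.
\item \emph{Power losses.} Here $y\in[-1,1]$ and $\ell(u,y)=\lambda_+(u-y)_+^s+\lambda_-(y-u)_+^s$ with $\lambda_\pm>0$ and $s\ge1$, and $\ell$ is not a polynomial. We set $J=b$ and $y_\pm=\pm1$. Quantile losses have $s=1$, and asymmetric expectile losses have $s=2$.
\end{itemize}
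Let $s_j=\min\{s,j\}$. Our bounds are stated in terms of
\begin{equation}\label{eq:Psi}
\begin{split}
\Phi_j(K)&=\min\Big\{T,\ \sqrt{K^jT}+\min\big\{d^j,(K^{j-1}T)^{\frac j{2j-1}}\big\}\Big\},\\
\Psi&=\max_{j\in[J]}\ \max_{X^2\le K\le d}\Big(\frac{X^2}K\Big)^{s_j/2}\Phi_j(K),\qquad
\Gamma=1+\Big(\frac{X^2}d\Big)^{s_J}\Big(\frac dn\Big)^J.
\end{split}
\end{equation}
The pair $(j,K)$ stands for $j$-wise interactions in instances with about $K$ nonzero attributes, each of size $X/\sqrt K$.

Positive constants $c,C$, and those hidden in asymptotic notation, depend only on $b$ and $\ell$. A tilde hides powers of $\ln(dT)$. We write $\x[S]$ for the restriction of $\x$ to $S$, and $\Delta_h\ell(u,y)=\ell(u+h,y)-\ell(u,y)$. The Bregman divergence of $\psi$ is $\mathcal{B}_\psi$.

\section{Lower Bounds on the Minimax Regret}

\begin{theorem}\label{thm:lower}
There are constants $c$ and $d_0$ such that, for all $d\ge d_0$ and all $b_0$, $X$ and $T$,
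$$
\cR\ge c\,n^{-b}\,\Psi.
$$
If $T\ge d^{2b}$, then also $\cR\ge c\sqrt{\Gamma T}$.
\end{theorem}

The factor $n^{-b}$ is polylogarithmic in the regime $b_0=O(b\ln d)$ considered in \cite{Foster2016,Cao2026}. The hard examples are i.i.d.

\begin{proof}
Fix $j\in[J]$ and an integer $r\in[d_0,d]$. Let $\zeta=\min\{1,X^2/r\}$ and $\beta=\max\{1,r/n\}^j$. Steps 1--3 prove
\begin{equation}\label{eq:master}
\cR\ge c\min\big\{T\zeta^{j-1},\ \beta+\sqrt{\beta\zeta^jT}\big\},
\end{equation}
and Step 4 deduces the theorem.

\medskip\noindent\textbf{Step 1: Making Linear Prediction Optimal}

We use two constants $\rho,\varepsilon\in(0,\frac1{4b}]$, fixed below in this order. Lemma~\ref{lem:sign} in Appendix A gives a label $y_0$ and $h_1,\ldots,h_j\in[-\rho,\rho]$ with
\begin{equation}\label{eq:neg}
\Delta_{h_1}\cdots\Delta_{h_j}\ell(0,y_0)<0.
\end{equation}
Let $h_0=0$, $\pi=\varepsilon\zeta$ and $k=\lceil2bX^2\rceil$. An example is generated from a triple $(\theta,\iota,\sigma)\in[1,2]^j\times\{+,-,0\}\times\{0,\ldots,j\}^r$ by
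$$
y=y_\iota,\qquad x_i=\sqrt b\,h_{\sigma_i}\ \ (i\le r),\qquad x_i=0\ \ (i>r).
$$
Let $|\sigma|$ be the number of nonzero symbols. Put $Z_\theta=1+\pi\sum_l\theta_l\le2$, $\nu_\theta(0)=1/Z_\theta$, and $\nu_\theta(l)=\pi\theta_l/Z_\theta$ for $l\in[j]$. The background $P_0$ has density proportional to
$$
f_\iota(\theta)\prod_{i=1}^r\nu_\theta(\sigma_i)\cdot\I_{|\sigma|\le k},\qquad f_-=1,\quad f_0=\rho,
$$
where $f_+$ is chosen below. The instances are admissible, since $\sqrt b\rho\le1$ and $kb\rho^2\le X^2$. Given $(\theta,\iota)$, the symbols are exchangeable.

Under the product law $\nu_\theta^{\otimes r}$, the mean of $|\sigma|$ is at most $2b\varepsilon X^2$. Since $k-b\ge bX^2$, Markov's inequality gives
\begin{equation}\label{eq:trunc}
\nu_\theta^{\otimes r}(|\sigma|>k-b)\le2\varepsilon.
\end{equation}
In particular, the law of $\sigma$ given $(\theta,\iota)$ is at most twice the product law.

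Let $S\subseteq[r]$ have size $b$. Let $z$ be a pattern of symbols on $S$ in which $l\in[j]$ occurs $\alpha_l$ times. Up to normalization, $P_0(\sigma[S]=z,\iota)$ equals $\pi^{|\alpha|}m_\alpha(f_\iota)$, where
$$
m_\alpha(f)=\int_{[1,2]^j}f(\theta)\,\theta^\alpha q_\alpha(\theta)\,\mathrm{d}\theta,\qquad
q_\alpha(\theta)=Z_\theta^{-b}\,\nu_\theta^{\otimes(r-b)}(|\sigma|\le k-|\alpha|).
$$
By \eqref{eq:trunc}, $1-C\varepsilon\le q_\alpha\le1$. On this pattern the competitor $\w_S=b^{-1/2}\mathbf{1}_S$ predicts $u_\alpha=\sum_l\alpha_lh_l$, and $|u_\alpha|\le b\rho$. We want
\begin{equation}\label{eq:foc}
m_\alpha(f_+)=\varphi_\alpha m_\alpha(1)\ \text{ for all }|\alpha|\le b,\qquad
\varphi_\alpha=-\frac{\ell'(u_\alpha,y_-)+\rho\,\ell'(u_\alpha,y_0)}{\ell'(u_\alpha,y_+)},
\end{equation}
where $\ell'$ denotes any subgradient. As $\rho\to0$, each $\varphi_\alpha$ tends to $\varphi=-\ell'(0,y_-)/\ell'(0,y_+)>0$, uniformly in $y_0$ and $h_1,\ldots,h_j$.

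The monomials $\theta^\alpha$ with $|\alpha|\le b$ are linearly independent. So there are polynomials $e_\alpha$, depending only on $b$ and $j$, with $\int e_{\alpha'}\theta^\alpha\,\mathrm{d}\theta=\I_{\alpha=\alpha'}$. Set $f_+=\varphi+\sum_{\alpha'}\xi_{\alpha'}e_{\alpha'}$. Then \eqref{eq:foc} becomes the linear system
$$
\sum_{\alpha'}m_\alpha(e_{\alpha'})\,\xi_{\alpha'}=(\varphi_\alpha-\varphi)\,m_\alpha(1).
$$
Its matrix is within $C\varepsilon$ of the identity. For $\varepsilon$ below a threshold depending only on $b$, the inverse therefore has norm at most $2$. Also $m_\alpha(1)\le2^b$. We can thus fix $\rho$ so that, for all such $\varepsilon$, the solution satisfies $\varphi/2\le f_+\le2\varphi$. This defines $P_0$, and $P_0(\iota=0)\ge c$.

Condition \eqref{eq:foc} says that $\sum_\iota m_\alpha(f_\iota)\ell'(u_\alpha,y_\iota)=0$. By convexity,
\begin{equation}\label{eq:bayes}
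\E_0[\ell(u,y)\I_{\sigma[S]=z}]\ge\E_0[\ell(\w_S^\top\x,y)\I_{\sigma[S]=z}]\qquad\text{for all }u\in\mathbb{R}.
\end{equation}
By exchangeability, $L_0=\E_0[\ell(\w_S^\top\x,y)]$ does not depend on $S$.

\medskip\noindent\textbf{Step 2: Planting an Interaction}

Let $H=(i_1,\ldots,i_j)$ be a tuple of distinct elements of $[r]$. Define the event $\mathcal{E}=\{\iota=0,\ |\sigma[[r]\setminus H]|\le k-j\}$, and for $0<\delta\le2^{-j-1}\pi^{j-1}$ let
$$
D_H=\delta\,\I_{\mathcal{E}}\prod_{l=1}^j\Big(\frac{\I_{\sigma_{i_l}=l}}{\nu_\theta(l)}-\frac{\I_{\sigma_{i_l}=0}}{\nu_\theta(0)}\Big),
\qquad\kappa_H=2^j\delta\,\pi^{-|\sigma[H]|}.
$$
Then $|D_H|\le\kappa_H$. If $D_H<0$, some symbol in $H$ is zero, so $D_H\ge-\frac12$. On $\mathcal{E}$, given all other variables, the symbols in $H$ are independent with law $\nu_\theta$. Hence
\begin{equation}\label{eq:hidden}
\E_0[D_HF]=0\quad\text{if $F$ is bounded and does not depend on $\sigma_i$ for some $i\in H$.}
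\end{equation}
So $\mathrm{d}P_H=(1+D_H)\,\mathrm{d}P_0$ is a probability distribution. Comparison with the product law gives
\begin{equation}\label{eq:kappa}
\E_0[\kappa_H]\le C\delta,\qquad\E_0[\kappa_H^2]\le C\delta^2\pi^{-j}.
\end{equation}

Take a set $S$ of size $b$ with $H\subseteq S\subseteq[r]$, and let $u'=\sum_{i\in S\setminus H}h_{\sigma_i}$. Summing over the symbols in $H$ yields
$$
\E_H[\ell(\w_S^\top\x,y)]-L_0=\delta\,\E_0\big[\I_{\mathcal{E}}\,\Delta_{h_1}\cdots\Delta_{h_j}\ell(u',y_0)\big].
$$
The difference on the right is bounded by a constant. Given $\iota=0$, with probability at least $1-C\varepsilon$ the event $\mathcal{E}$ holds and $u'=0$. By \eqref{eq:neg}, we can fix $\varepsilon$ so that, for a constant $c_1>0$,
\begin{equation}\label{eq:comp}
\E_H[\ell(\w_S^\top\x,y)]\le L_0-c_1\delta.
\end{equation}

\medskip\noindent\textbf{Step 3: Bounding the Gain of the Learner}

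Draw $H$ uniformly, and then draw the examples i.i.d.\ from $P_H$. We may assume that the learner is deterministic. We help it by showing $\sigma_i$ in place of $x_i$, and by showing $(\theta,\iota)$ with the label. We may also assume that in round $t$ it reads a set $S_t\subseteq[r]$ of size $b$ before predicting, and a set $V_t\subseteq[r]$ of size $\min\{n,r\}$ in total.

Fix the history before round $t$, and let the current example have law $P_0$. By exchangeability, given $(\theta,\iota)$, the symbols listed in the order of reading have the law of $\sigma_1,\sigma_2,\ldots$, however the coordinates are chosen. Averaging over $H$ and using \eqref{eq:kappa}, we get
\begin{equation}\label{eq:avg}
\begin{split}
\avg_H\E_0[\kappa_H\I_{H\subseteq S_t}]&\le C\delta\,b/r,\\
\avg_H\E_0[\min\{\kappa_H,\kappa_H^2\}\I_{H\subseteq V_t}]&\le C\beta^{-1}\min\{\delta,\delta^2\pi^{-j}\}.
\end{split}
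\end{equation}

Let $W$ be everything observed in round $t$. Its likelihood ratio is $1+\E_0[D_H\mid W]$, which by \eqref{eq:hidden} equals $1$ unless $H\subseteq V_t$. The function $\phi(z)=z-\ln(1+z)$ is convex, and $\phi(z)\le\min\{|z|,z^2\}$ for $z\ge-\frac12$. The KL divergence contributed by the round is therefore
$$
\E_0\big[\phi(\E_0[D_H\mid W])\big]\le\E_0\big[\min\{\kappa_H,\kappa_H^2\}\I_{H\subseteq V_t}\big].
$$
Let $\mathbf{P}_0$ and $\mathbf{P}_H$ be the laws of all observations. For a constant $c_2\le2^{-j-1}$, choose
$$
\delta=c_2\min\Big\{\pi^{j-1},\ \max\big\{\beta/T,\sqrt{\beta\pi^j/T}\big\}\Big\}.
$$
The chain rule and \eqref{eq:avg} give $\avg_H\mathrm{KL}(\mathbf{P}_0,\mathbf{P}_H)\le Cc_2$.

Fix the history again. The readings before the prediction partition the sample space into events $E=\{\sigma[S]=z\}$, on each of which $S_t=S$ and $\hat y_t$ is constant. If $H\not\subseteq S$, then \eqref{eq:hidden} shows that $\E_H[\ell(\hat y_t,y)\I_E]=\E_0[\ell(\hat y_t,y)\I_E]$. If $H\subseteq S$, then $\kappa_H$ is constant on $E$, and $\ell\ge0$ gives
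$$
\E_H[\ell(\hat y_t,y)\I_E]\ge(1-\kappa_H)_+\,\E_0[\ell(\hat y_t,y)\I_E].
$$
Apply \eqref{eq:bayes} in both cases and sum over $E$. The loss of $\w_{S_t}$ is bounded, and its mean under $P_0$ is $L_0$ by exchangeability. So the conditional expected loss of the learner under $P_H$ is at least $L_0-CG_{t,H}$. Here $G_{t,H}=\E_0[\kappa_H\I_{H\subseteq S_t}]$ is a function of the history with values in $[0,C\delta]$.

By \eqref{eq:avg} and Pinsker's inequality, the mean of $G_{t,H}$ under $\mathbf{P}_H$, averaged over $H$, is at most $C\delta(b/r+\sqrt{c_2})$. Together with \eqref{eq:comp}, this gives
$$
\cR\ge T\delta\big(c_1-Cb/r-C\sqrt{c_2}\big).
$$
Taking $d_0$ large and $c_2$ small proves \eqref{eq:master}.

\medskip\noindent\textbf{Step 4: Choosing the Parameters}

Let $K\in[1,d]$, and apply \eqref{eq:master} with norm bound $\sqrt K$. Since $\beta\ge r^jn^{-b}$,
$$
\cR(\sqrt K)\ge cn^{-b}\min\big\{T\zeta^{j-1},\ r^j+\sqrt{(r\zeta)^jT}\big\},\qquad\zeta=\min\{1,K/r\}.
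$$
This extends to all real $r\in[1,d]$, because passing to $\max\{d_0,\lfloor r\rfloor\}$ changes the right side by a constant factor. For $r=K$ the minimum is at least $\min\{T,\sqrt{K^jT}\}$, which is $T$ when $T\le K^j$. If $T>K^j$, take also $r=\min\{d,(K^{j-1}T)^{1/(2j-1)}\}\ge K$. Then $T\zeta^{j-1}\ge r^j$, so the minimum is at least $r^j$. Hence
\begin{equation}\label{eq:Phi}
\cR(\sqrt K)\ge cn^{-b}\Phi_j(K).
\end{equation}
For $j\le s$, the maximum over $K$ in \eqref{eq:Psi} is attained at $K=X^2$, because $K^{-j/2}\Phi_j(K)$ is nonincreasing. For $j>s$ the loss is a power loss. Multiplying instances, labels and predictions by $X/\sqrt K$ then shows that
\begin{equation}\label{eq:scale}
\cR(X)\ge(X^2/K)^{s/2}\,\cR(\sqrt K),\qquad X^2\le K\le d.
\end{equation}
With \eqref{eq:Phi}, this proves the first bound.

Now let $T\ge d^{2b}$. Taking $j=1$ and $r=d_0$ in \eqref{eq:master} gives $\cR\ge c\sqrt T$. Taking $j=J$ and $r=d$ gives $\cR(\sqrt K)\ge c\sqrt{(K/n)^JT}$, since this square root is at most $T(K/d)^{J-1}$. Use $K=X^2$ if $s\ge J$, and use $K=d$ with \eqref{eq:scale} otherwise. \qed
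\end{proof}

\section{An Algorithm for $(d,b,b_0)$-OSLR with $b_0\ge b$}

Both of our algorithms use a finite set $\cA$ of actions $a=(S,\w)$. Here $|S|=b$, and $\w$ ranges over a $\frac1T$-net of the unit ball of $\mathbb{R}^S$, so that $|\cA|\le N(3T)^b$. Playing $a$ means reading $\x_t[S]$ and predicting $\w^\top\x_t$. Replacing $\mathcal{W}_b$ by $\cA$ changes the regret by at most $C$.

Let $c_t(a)=\ell(\w^\top\x_t,y_t)-\ell(0,y_t)$. Expanding $\prod_{i\in S}(1+\Delta_{w_ix_{t,i}})$ gives
$$
c_t(a)=\sum_Ac_{t,A}(a),\qquad c_{t,A}(a)=\Big(\prod_{i\in A}\Delta_{w_ix_{t,i}}\Big)\ell(0,y_t).
$$
Throughout, $A$ ranges over subsets of $[d]$ with $1\le|A|\le J$, since larger sets contribute zero. The interaction $c_{t,A}(a)$ vanishes unless $A\subseteq S$. It can be computed for all $a$ from $\x_t[A]$ and $y_t$. By Lemma~\ref{lem:size}, after dividing the loss by a constant we may assume
\begin{equation}\label{eq:size}
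|c_{t,A}(a)|\le\mu_A(\x_t),\qquad\mu_A(\x)=\min_{\emptyset\ne B\subseteq A}\ \prod_{i\in B}|x_i|^{s_{|B|}/|B|}\le1.
\end{equation}

For a distribution $\p$ on $\cA$, let $P_A(\p)$ be the probability that $A\subseteq S$. For a distribution $\q$ on subsets $O\subseteq[d]$ of size $b_0$, let $Q_A(\q)$ be the probability that $A\subseteq O$. As in \cite{Foster2016,Cao2026}, we run exponential weights on estimates built from the additional attributes. Those papers sample the attributes uniformly. We adapt the sampling to $\p_t$ by a logarithmic criterion, in the spirit of D-optimal design \cite{Kiefer1960}.

\begin{algorithm}[!ht]
\caption{Algorithm for $(d,b,b_0)$-OSLR with $b_0\ge b$}\label{alg:design}
\begin{algorithmic}[1]
\State Let $\p_1$ be uniform on $\cA$;
\For{$t=1,\ldots,T$}
\State Draw $a_t\sim\p_t$, play it, and receive $y_t$;
\State Find $\q_t^\ast\in\arg\max_{\q}\sum_AP_A(\p_t)\ln Q_A(\q)$;
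\State Let $\q_t$ be the average of $\q_t^\ast$ and the uniform distribution;
\State Draw $O_t\sim\q_t$ and read $\x_t[O_t]$;
\State Set $\tilde c_t=\sum_{A\subseteq O_t}c_{t,A}/Q_A(\q_t)$ and $p_{t+1}(a)\propto p_t(a)\exp(-\eta\tilde c_t(a))$;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:design}
Let $b_0\ge b$ and $\eta=\min\big\{2^{-b-1}\binom{b_0}J/\binom dJ,\ \sqrt{\ln|\cA|/(\Gamma T)}\big\}$. Then Algorithm~\ref{alg:design} satisfies
$$
\forall\w\in\mathcal{W}_b,\quad\E[\Reg(\w)]=O\Big(\sqrt{\Gamma T\ln(dT)}+(d/b_0)^J\ln(dT)\Big).
$$
\end{theorem}

For $T\ge d^{2b}$ this matches the second bound of Theorem~\ref{thm:lower} in $d$, $b_0$, $X$ and $T$, up to a logarithmic factor. The proof is in Appendix B.

\section{An Algorithm for $(d,b,b_0)$-OSLR with $b_0\ge0$}

The second algorithm reads no additional attributes. It keeps track of the interactions that are worth exploring.

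\emph{Types.} Let $\mathcal{K}=\{X^2,2X^2,4X^2,\ldots\}\cap[1,d]$. The \emph{level} of an attribute $x_i$ is the largest $K\in\mathcal{K}$ with $x_i^2\le X^2/K$. An instance has at most $2K$ attributes of level $K$. A \emph{type} is a tuple $\tau=(K_1,\ldots,K_j)\in\mathcal{K}^j$ with $j\in[J]$. For nonempty $I\subseteq[j]$ let $K_I=\prod_{l\in I}K_l$, and let
$$
g_\tau=\min_{\emptyset\ne I\subseteq[j]}\big(X^2/K_I^{1/|I|}\big)^{s_{|I|}/2}\le1.
$$
If the levels of $\x_t[A]$, in increasing order of index, form the type $\tau$, then $|c_{t,A}|\le g_\tau$ by \eqref{eq:size}. We discard all types with $g_\tau\le\Psi/T$.

\emph{Nodes.} A \emph{node} $v$ consists of a remaining type $\tau=(K_1,\ldots,K_j)$, a nonempty $I\subseteq[j]$, and an increasing tuple $(i_l)_{l\in I}$ in $[d]$. We call $(\tau,I)$ its \emph{shape}, and write $A_v=\{i_l:l\in I\}$ and $g_v=g_\tau$. The node is \emph{full} if $I=[j]$. It \emph{fires} in round $t$ if $x_{t,i_l}$ has level $K_l$ for all $l\in I$. Its \emph{sub-nodes} keep $\tau$ and restrict the tuple to a nonempty proper subset of $I$.

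Let $M=b4^b|\mathcal{K}|^b$. There are at most $2^{-b}M$ shapes, and a set of size $b$ contains $A_v$ for at most $M$ nodes $v$.

\emph{Marks.} Initially no node is marked, and marks are never removed. A node is \emph{open} if all its sub-nodes are marked. In particular, nodes with $|I|=1$ are always open. A node is \emph{pending} if it is open, unmarked and not full. These terms refer to the start of the current round.

Let $P_{t,v}=P_{A_v}(\p_t)$ and $\gamma_{t,v}=g_v/(g_v+\Psi P_{t,v})$. For a node $v$ that fires in round $t$ and an action $a=(S,\w)$, define
$$
f_{t,v}(a)=\begin{cases}
c_{t,A_v}(a)&\text{if $v$ is full and open,}\\
\max\{c_{t,A_v}(a),0\}&\text{if $v$ is full and not open,}\\
-2^bg_v\gamma_{t,v}\I_{A_v\subseteq S}&\text{if $v$ is pending,}\\
0&\text{otherwise.}
\end{cases}
$$
The second case withholds a gain, and the third is a bonus that offsets it. The estimator and the regularizer are
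\begin{equation}\label{eq:ftrl}
\begin{split}
\tilde c_t&=\sum_{v\text{ fires}}\frac{\I_{A_v\subseteq S_t}}{P_{t,v}}f_{t,v},\\
\psi_t(\p)&=\frac1\eta\sum_{a\in\cA}p(a)\ln\big(|\cA|p(a)\big)+2^{b+1}\sum_{v\text{ open}}g_v\ln\frac1{P_{A_v}(\p)}.
\end{split}
\end{equation}

\begin{algorithm}[!ht]
\caption{Algorithm for $(d,b,b_0)$-OSLR with $b_0\ge0$}\label{alg:mark}
\begin{algorithmic}[1]
\For{$t=1,\ldots,T$}
\State Compute $\p_t=\arg\min_{\p}\ \langle\p,\tilde c_1+\cdots+\tilde c_{t-1}\rangle+\psi_t(\p)$;
\State Draw $a_t=(S_t,\w_t)\sim\p_t$, play it, and receive $y_t$;
\State Compute $\tilde c_t$ by \eqref{eq:ftrl};
\State Mark each pending, firing node $v$ with $A_v\subseteq S_t$ with probability $\gamma_{t,v}$;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mark}
Let $\eta=1/(M\Psi)$. For all $d$, $X$ and $T$, Algorithm~\ref{alg:mark} satisfies
$$
\forall\w\in\mathcal{W}_b,\quad\E[\Reg(\w)]=O\big(\Psi\ln^{b+1}(dT)\big).
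$$
\end{theorem}

The proof is in Appendix C. Combining the three theorems gives the following characterization, which contains Table~\ref{tab:main} and is proved in Appendix D.

\begin{corollary}\label{cor:main}
Let $d\ge d_0$. If $T\ge d^{2b}$, then $\cR=\tilde\Theta(\sqrt{\Gamma T})$ for every $b_0$. If $b_0\le\ln^{O(1)}d$, then $\cR=\tilde\Theta(\Psi)$ for every $T$. Moreover,
$$
\Psi\asymp\begin{cases}
\sqrt T+\sum_{j=1}^J\min\{d^j,T^{j/(2j-1)}\}&\text{if }X=1,\ s\ge J,\\
\min\{d,T\}+\min\{T^{1-1/(2b)},\sqrt{d^{b-1}T}\}&\text{if }X=1,\ s=1,\ J=b,\\
\min\{T,\sqrt{d^JT}\}&\text{if }X=\sqrt d.
\end{cases}
$$
\end{corollary}

For $X=1$, $b_0=0$ and $T\ge d^{2b}$, Algorithm~\ref{alg:mark} improves on $\sqrt{NT}$ by a factor of about $\sqrt d$ for the absolute loss and about $\sqrt N$ for the logistic loss. No further polynomial improvement is possible.

\section{Discussion}

Three questions remain. First, our constants and logarithmic factors grow at least exponentially in $b$, so we do not determine the regret when $b$ grows with $d$. Second, the bounds need not match when $b_0$ is polynomial in $d$ and $T<d^{2b}$. Third, the lower bound does not cover the hinge and Huber losses, which belong to neither of our classes. We also note that the results are information theoretic, since both algorithms enumerate $\cA$.

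\section*{Appendix}

\section*{A. Preliminaries and Technical Lemmas}

\subsection*{A~1. Finite Differences}

\begin{lemma}\label{lem:size}
Let $|A|\le J$ and $|h_i|\le1$ for $i\in A$. For every $B\subseteq A$ of size $j\ge1$ and every label $y$,
$$
\Big|\Big(\prod_{i\in A}\Delta_{h_i}\Big)\ell(0,y)\Big|\le C\prod_{i\in B}|h_i|^{s_j/j}.
$$
\end{lemma}
\begin{proof}
Expanding the differences outside $B$ leaves at most $2^b$ differences of order $j$, all evaluated within $[-b,b]$. If the loss is analytic or $j<s$, the $j$-th derivative is bounded there. Each difference is then at most $C\prod_{i\in B}|h_i|$ in absolute value.

Otherwise let $m=\lceil s\rceil-1<j$, and order the steps in $B$ so that $|h_1|\le\cdots\le|h_j|$. The $m$-th derivative is $(s-m)$-H\"older, which gives the bound $C|h_1|\cdots|h_m||h_{m+1}|^{s-m}$. The exponents $(1,\ldots,1,s-m,0,\ldots,0)$ are nonincreasing and sum to $s$. By Chebyshev's sum inequality, the product is at most $\prod_{i\in B}|h_i|^{s/j}$. \qed
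\end{proof}

\begin{lemma}\label{lem:sign}
For all $j\in[J]$ and $\rho\in(0,1)$, there are a label $y_0$ and $h_1,\ldots,h_j\in[-\rho,\rho]$ that satisfy \eqref{eq:neg}.
\end{lemma}
\begin{proof}
For $j=1$, take $y_0=y_+$ and a small $h_1>0$. Now let $j\ge2$.

For an analytic loss, choose $y_0$ so that $f=\ell(\cdot,y_0)$ is not a polynomial of degree below $j$. Suppose that $F(h)=\Delta_{h_1}\cdots\Delta_{h_j}f(0)\ge0$ on $[-\rho,\rho]^j$. Since $F$ vanishes on $\{h_1=0\}$, so does $\partial F/\partial h_1$. Differentiating in $h_2,\ldots,h_j$ gives $f^{(j)}(h_2+\cdots+h_j)=0$. By analyticity $f^{(j)}\equiv0$, a contradiction.

For a power loss, $f=\ell(\cdot,0)$ is positively homogeneous and not a polynomial, so it is not a polynomial on $[-\rho/2,\rho/2]$. By Fr\'echet's theorem \cite{Frechet1909}, a continuous function whose $j$-th differences all vanish within an interval is a polynomial there. Hence some $\Delta_{h_1}\cdots\Delta_{h_j}f(u)$, with all evaluation points in $[-\rho/2,\rho/2]$, is nonzero. Replacing $(u,h_1)$ by $(u+h_1,-h_1)$ reverses its sign, so we may assume that it is negative. Take $y_0=-u$. \qed
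\end{proof}

\subsection*{A~2. Growing Regularizers}

We recall a standard bound for following the regularized leader.

\begin{lemma}\label{lem:ftrl}
In Algorithm~\ref{alg:mark}, every distribution $\mathbf{u}$ on $\cA$ satisfies
$$
\sum_{t=1}^T\langle\p_t-\mathbf{u},\tilde c_t\rangle\le\psi_T(\mathbf{u})+\sum_{t=1}^T\Xi_t,\qquad
\Xi_t=\sup_{\p}\big[\langle\p_t-\p,\tilde c_t\rangle-\mathcal{B}_{\psi_t}(\p,\p_t)\big].
$$
\end{lemma}
\begin{proof}
We have $0\le\psi_1\le\cdots\le\psi_T$, and we set $\psi_{T+1}=\psi_T$. Let $F_t$ be the objective minimized in round $t$. The entropy term keeps $\p_t$ in the interior of the simplex, so $F_t(\p)=\min F_t+\mathcal{B}_{\psi_t}(\p,\p_t)$. Since $F_{t+1}(\p)\ge F_t(\p)+\langle\p,\tilde c_t\rangle$, we get $\min F_{t+1}\ge\min F_t+\langle\p_t,\tilde c_t\rangle-\Xi_t$. Sum over $t$, and use $\min F_1\ge0$ and $\min F_{T+1}\le F_{T+1}(\mathbf{u})$. \qed
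\end{proof}

\subsection*{A~3. The Loomis--Whitney Inequality}

\begin{lemma}[\cite{Loomis1949}]\label{lem:lw}
Let $i\ge2$, let $E\subset\mathbb{Z}^i$ be finite, and let $E_l$ be its image under deletion of the $l$-th coordinate. Then $|E|^{i-1}\le\prod_{l=1}^i|E_l|$.
\end{lemma}

\section*{B. Proof of Theorem \ref{thm:design}}

We first show that for every instance $\x$ there is a distribution $\q^{\x}$ with
\begin{equation}\label{eq:cover}
\mu_A(\x)^2\le C\,\Gamma\,Q_A(\q^{\x})\qquad\text{for all }A.
\end{equation}
Let $z_i=\max\{x_i^2/X^2,1/d\}$, so that $\sum_iz_i\le2$. Draw $b$ groups of $\lfloor b_0/b\rfloor$ independent indices with probabilities proportional to $z_i$, and pad their union to size $b_0$. Let $\q^{\x}$ be the law of this set. Assigning a different group to each element of $A$ gives
$$
Q_A(\q^{\x})\ge c\prod_{i\in A}\min\{1,b_0z_i\}=c\prod_{i\in B}b_0z_i,\qquad B=\{i\in A:b_0z_i<1\}.
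$$
If $B$ is empty, \eqref{eq:cover} follows from $\mu_A\le1$. Otherwise let $j=|B|$. Since $dz_i\ge1$ and $s_j\le j$,
$$
\mu_A(\x)^2\le\prod_{i\in B}(X^2z_i)^{s_j/j}\le\Big(\frac{X^2}d\Big)^{s_j}\Big(\frac d{b_0}\Big)^j\prod_{i\in B}b_0z_i.
$$
The logarithm of $(X^2/d)^{s_j}(d/b_0)^j$ is convex in $j\in[0,J]$, so it is largest at $j=0$ or $j=J$. As $n\le2b_0$, this factor is at most $2^b\Gamma$. This proves \eqref{eq:cover}.

First-order optimality of $\q_t^\ast$ gives, for every $\q$,
$$
\sum_AP_A(\p_t)\frac{Q_A(\q)}{Q_A(\q_t^\ast)}\le\sum_AP_A(\p_t)\le2^b.
$$
Each $\tilde c_t(a)$ is a sum of at most $2^b$ nonzero terms. We apply the Cauchy--Schwarz inequality, then \eqref{eq:size} and \eqref{eq:cover}, and then the last display with $\q=\q^{\x_t}$. Conditionally on the past, this gives
$$
\E\Big[\sum_ap_t(a)\tilde c_t(a)^2\Big]\le2^b\sum_AP_A(\p_t)\frac{\mu_A(\x_t)^2}{Q_A(\q_t)}\le C\Gamma.
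$$
The uniform half of $\q_t$ ensures $\eta|\tilde c_t(a)|\le1$. The usual analysis of exponential weights therefore gives, for all $a^\ast\in\cA$,
$$
\sum_{t=1}^T\big[\langle\p_t,\tilde c_t\rangle-\tilde c_t(a^\ast)\big]\le\frac{\ln|\cA|}\eta+\eta\sum_{t=1}^T\sum_ap_t(a)\tilde c_t(a)^2.
$$
Since $\tilde c_t$ is unbiased for $c_t$, the expected regret against $a^\ast$ is at most $\eta^{-1}\ln|\cA|+C\eta\Gamma T$. Substituting $\eta$ proves the theorem. \qed

\section*{C. Proof of Theorem \ref{thm:mark}}

Let $\bar c_t=\sum_{v\text{ fires}}f_{t,v}$. This is the conditional mean of $\tilde c_t$ given the past. Fix $a^\ast=(S^\ast,\w^\ast)\in\cA$. The expected regret against $a^\ast$ is $\E[R_1+R_2]$, where
$$
R_1=\sum_{t=1}^T\big[\langle\p_t,c_t-\bar c_t\rangle+\bar c_t(a^\ast)-c_t(a^\ast)\big],\qquad
R_2=\sum_{t=1}^T\big[\langle\p_t,\bar c_t\rangle-\bar c_t(a^\ast)\big].
$$
Given the past, a pending node $v$ that fires in round $t$ is marked in that round with probability $P_{t,v}\gamma_{t,v}$. By the definition of $\gamma_{t,v}$,
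\begin{equation}\label{eq:gamma}
P_{t,v}\gamma_{t,v}\le g_v/\Psi,\qquad g_v(1-\gamma_{t,v})=\Psi P_{t,v}\gamma_{t,v}.
\end{equation}

\subsection*{C~1. Counting Nodes}

Fix a shape $(\tau,I)$, and write $i=|I|$, $K=K_I^{1/i}\in[X^2,d]$ and $g=g_\tau$. The definitions of $g_\tau$ and $\Psi$ give $g\Phi_i(K)\le\Psi$. Since $\tau$ was not discarded, $\Psi<gT$, and so $\Phi_i(K)<T$. Therefore
\begin{equation}\label{eq:shape}
g\sqrt{K^iT}\le\Psi,\qquad g\min\big\{d^i,(K^{i-1}T)^{\frac i{2i-1}}\big\}\le\Psi.
\end{equation}
At most $2^bK^i$ nodes of this shape fire in any round. Summing the square of the first inequality over shapes gives
\begin{equation}\label{eq:var}
\sum_{v\text{ fires}}g_v^2\le M\Psi^2/T\qquad\text{in every round.}
\end{equation}

Let $m_I$ be the number of nodes of shape $(\tau,I)$ that are ever marked, and let $\lambda_I=2^bK_IgT/\Psi\ge2^b$. A round marks at most $2^b$ such nodes. By \eqref{eq:gamma}, it marks at most $\lambda_I/T$ of them in conditional expectation. Expanding the square of the sum over rounds gives
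$$
\E[m_I^2]\le\lambda_I^2+2^b\lambda_I\le2\lambda_I^2.
$$

Let $o_I$ be the number of nodes of shape $(\tau,I)$ that are open in round $T$. We claim that $g\,\E[o_I]\le C\Psi$. If $gd^i\le\Psi$, this follows from $o_I\le d^i$. That case includes $i=1$, by \eqref{eq:shape} and $\Psi<gT$.

Otherwise $i\ge2$, and \eqref{eq:shape} gives $(K^{i-1}T)^{i/(2i-1)}\le\Psi/g$. Equivalently,
$$
K^i(gT/\Psi)^{\frac i{i-1}}\le\Psi/g.
$$
Deleting any coordinate of an open node yields a marked node. By Lemma~\ref{lem:lw}, H\"older's inequality and $i/(i-1)\le2$,
$$
\E[o_I]\le\E\Big[\prod_{l\in I}m_{I\setminus\{l\}}^{\frac1{i-1}}\Big]
\le\prod_{l\in I}\big(\E[m_{I\setminus\{l\}}^2]\big)^{\frac1{2(i-1)}}
\le CK^i\Big(\frac{gT}\Psi\Big)^{\frac i{i-1}}\le\frac{C\Psi}g,
$$
where we used $\prod_{l\in I}K_{I\setminus\{l\}}=K_I^{i-1}$. This proves the claim. Summing over shapes,
\begin{equation}\label{eq:open}
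\E\Big[\sum_{v\text{ open in round }T}g_v\Big]\le CM\Psi.
\end{equation}

\subsection*{C~2. Analyzing $R_1$}

Let $\mathcal{P}_t$ be the set of pending nodes that fire in round $t$. Each set $A$ either has a discarded type in round $t$, or equals $A_v$ for exactly one full firing node $v$. Discarded types contribute at most $2^b\Psi/T$ in absolute value to any $c_t(a)$. Full firing nodes satisfy $f_{t,v}\ge c_{t,A_v}$. By \eqref{eq:gamma} and \eqref{eq:var},
$$
\langle\p_t,c_t-\bar c_t\rangle\le\frac{2^b\Psi}T+2^b\sum_{v\in\mathcal{P}_t}g_v\gamma_{t,v}P_{t,v}\le\frac{2^b(1+M)\Psi}T.
$$

For the competitor, consider a full firing node $v$ with $A_v\subseteq S^\ast$ that is not open. There are at most $2^b$ such nodes, and each adds at most $g_v$ to $\bar c_t(a^\ast)-c_t(a^\ast)$. A minimal unmarked sub-node of $v$ is pending, fires, and has the same type. Therefore
\begin{align*}
\bar c_t(a^\ast)-c_t(a^\ast)
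&\le\frac{2^b\Psi}T+2^b\sum_{v\in\mathcal{P}_t,\,A_v\subseteq S^\ast}g_v(1-\gamma_{t,v})\\
&=\frac{2^b\Psi}T+2^b\Psi\sum_{v\in\mathcal{P}_t,\,A_v\subseteq S^\ast}P_{t,v}\gamma_{t,v}.
\end{align*}
The last sum is the conditional expected number of nodes with $A_v\subseteq S^\ast$ that are marked in round $t$. There are at most $M$ such nodes, and each is marked at most once. Hence $\E[R_1]\le CM\Psi$.

\subsection*{C~3. Analyzing $R_2$}

We first bound $\Xi_t$. Fix $\p$, and let
$$
z_v=P_{A_v}(\p)/P_{t,v},\qquad\mathcal{H}^2=\sum_a\big(\sqrt{p(a)}-\sqrt{p_t(a)}\big)^2.
$$
Since $\mathrm{KL}(\p,\p_t)\ge\mathcal{H}^2$,
\begin{equation}\label{eq:breg}
\mathcal{B}_{\psi_t}(\p,\p_t)\ge\frac{\mathcal{H}^2}\eta+2^{b+1}\sum_{v\text{ open}}g_v(z_v-1-\ln z_v).
\end{equation}
The quantity $\langle\p_t-\p,\tilde c_t\rangle$ is the sum of $Y_v=\langle\p_t-\p,f_{t,v}\rangle/P_{t,v}$ over the at most $M$ firing nodes with $A_v\subseteq S_t$. The function $f_{t,v}$ is bounded in absolute value by $G_v=2^bg_v$. It vanishes unless $A_v\subseteq S$, and it is nonnegative unless $v$ is open. There are three cases.
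\begin{itemize}
\item If $v$ is not open, only actions with $p(a)<p_t(a)$ contribute positively. For these, $p_t(a)-p(a)\le2\sqrt{p_t(a)}\,(\sqrt{p_t(a)}-\sqrt{p(a)})$. The Cauchy--Schwarz inequality gives $Y_v\le2G_v\mathcal{H}/\sqrt{P_{t,v}}$.
\item If $v$ is open and $z_v\le9$, the Cauchy--Schwarz inequality gives $Y_v\le G_v\mathcal{H}(1+\sqrt{z_v})/\sqrt{P_{t,v}}\le4G_v\mathcal{H}/\sqrt{P_{t,v}}$.
\item If $v$ is open and $z_v>9$, then $Y_v\le G_v(1+z_v)\le2G_v(z_v-1-\ln z_v)$. This is the term of $v$ in \eqref{eq:breg}.
\end{itemize}
In the first two cases, $Y_v\le\mathcal{H}^2/(\eta M)+4\eta MG_v^2/P_{t,v}$. Summing over $v$ and subtracting \eqref{eq:breg} gives a bound that does not depend on $\p$:
$$
\Xi_t\le4^{b+1}\eta M\sum_{v\text{ fires}}\frac{\I_{A_v\subseteq S_t}}{P_{t,v}}g_v^2.
$$
By \eqref{eq:var} and $\eta=1/(M\Psi)$, we get $\E[\Xi_t]\le4^{b+1}M\Psi/T$.

Let $\mathbf{u}$ put mass $1-\frac1T$ on $a^\ast$ and spread the rest uniformly over $\cA$. Then $P_A(\mathbf{u})\ge1/(T|\cA|)$ for all $A$, so \eqref{eq:open} gives $\E[\psi_T(\mathbf{u})]\le CM\Psi\ln(T|\cA|)$. Since $|\bar c_t|\le2^bM$, replacing $a^\ast$ by $\mathbf{u}$ changes $R_2$ by at most $2^{b+1}M$. As $\Psi\ge1$, Lemma~\ref{lem:ftrl} yields
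$$
\E[R_2]\le CM\Psi\ln(T|\cA|).
$$
Finally, $M=O(\ln^b(2d))$ and $\ln(T|\cA|)=O(\ln(dT))$. \qed

\section*{D. Proof of Corollary \ref{cor:main}}

The statement for polylogarithmic $b_0$ follows from Theorems~\ref{thm:lower} and~\ref{thm:mark}. Let $T\ge d^{2b}$. For $b_0\ge b$, use Theorems~\ref{thm:lower} and~\ref{thm:design}. For $b_0<b$, note that $(X^2/K)^{s_j}K^j$ is nondecreasing in $K$, and that its value at $K=d$ is nondecreasing in $j$. Since $n<2b$,
$$
\Psi\le\sqrt{(X^2/d)^{s_J}d^JT}+d^b\le C\sqrt{\Gamma T},
$$
so Theorem~\ref{thm:mark} gives the upper bound.

It remains to evaluate $\Psi$. If $X=\sqrt d$, then $K=d$ and $\Phi_j(d)\asymp\min\{T,\sqrt{d^jT}\}$. If $X=1$ and $s\ge J$, the maximum is attained at $K=1$, as noted in Step 4.

Now let $X=s=1$ and $J=b$, and put $Y=(K^{j-1}T)^{j/(2j-1)}$. Up to a factor $2$, $\Phi_j(K)$ is the larger of $\min\{T,\sqrt{K^jT}\}$ and $\min\{T,d^j,Y\}$. For the first of these,
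$$
\max_{1\le K\le d}K^{-1/2}\min\{T,\sqrt{K^jT}\}=\min\{T^{1-\frac1{2j}},\sqrt{d^{j-1}T}\},
$$
which is largest at $j=b$. The second contributes $\min\{d,T\}$ for $j=1$. For $j\ge2$ it is dominated by the last display. Indeed, $K^{-1/2}Y$ increases in $K$ and $Y=T$ at $K=T^{1/j}$, so $K^{-1/2}\min\{T,Y\}\le T^{1-1/(2j)}$. Also,
$$
K^{-1/2}\min\{d^j,Y\}\le K^{-1/2}(d^j)^{\frac1{2j}}Y^{\frac{2j-1}{2j}}=\sqrt{dK^{j-2}T}\le\sqrt{d^{j-1}T}.
$$
This proves the corollary. \qed

\end{document}
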